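\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Utility Ghost with passes:\\ Near ties for typical balanced electorates under arbitrary geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mixon and Villar's Utility Ghost, two parties draw a map by alternately assigning voters to districts. The known guarantees for this game ignore geometry. We add one rule: a player may pass, unless the opponent has just passed. We prove that for \emph{any} set of admissible maps, and for almost every way of dividing the $n$ voters equally between the parties, each party can then force a map in which it is within $3\sqrt{n\log n}$ votes, statewide, of carrying half of the districts. This holds whoever starts. The order of the bound is optimal, and the result is false if one forbids passes or replaces ``almost every'' by ``every.'' When admissibility is given by linear inequalities on finitely many types of precincts, we also prove that for every electorate, with or without passes, the order of play is worth only a bounded number of precincts.
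\end{abstract}

\section{Introduction}

A party that controls the drawing of voting districts can turn half of the votes into far more than half of the seats. This practice, known as \textbf{partisan gerrymandering}, is hard to police after the fact, and so one would like to rule it out by having the parties draw the map against each other. Pegden, Procaccia and Yu~\cite{PPY} solved one such game, I-cut-you-freeze. Because that game favors the first player when districts are few, Mixon and Villar~\cite{MV} introduced \textit{Utility Ghost}, in which each move places a single voter or precinct in a district. They proved that equal votes give equal seats for an even number of sufficiently large districts. Liang and Amenta~\cite{LA} then showed that a minority can come within one seat of its proportional share. Bierbrauer and Polborn~\cite{BP} designed another game, in which each party can secure a majority of the seats whenever it wins the popular vote.

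These seat guarantees are all proved without geometry. Real districts must be contiguous and compact, and must respect county lines and other legal requirements. The protocol of Landau, Reid and Yershov~\cite{LRY} accommodates such constraints, but it needs an independent agent. Without one, geometry has been the main obstacle to analysis; see~\cite[Remark~2.7]{PPY}. For Utility Ghost, the geometric evidence consists of computations on two states with ten counties each~\cite{MV}. In one of them the voters are placed at random, and the resulting votes--seats curve appears symmetric. Mixon and Villar ask what geometry does to their game in general, and Liang and Amenta repeat the question.

In this paper, we show that one small change gives the game a guarantee that holds for every geometry: we let a player pass, provided the opponent did not just pass. The protocol remains deterministic and its rules never refer to votes. Given any set of admissible maps on $n$ voters, we prove that for all but a $3/n$ fraction of the evenly divided electorates, each party can come within $3\sqrt{n\log n}$ votes of carrying half of the districts. The bound does not depend on the number of districts, on the admissible maps, or on who starts. There are versions for seat counts and for correlated, symmetrically distributed precinct returns.

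Both hypotheses are needed. Without passes, there is a grid state in which the second player takes about $9/16$ of the seats for almost every evenly divided electorate. With or without passes, there is a ring-shaped state with a mirror-symmetric electorate in which the first player takes every seat but one. For arbitrary electorates, then, one must restrict the geometry. We prove that under linear constraints, either player can imitate any strategy of the other up to a bounded number of precincts.

The proof of the main result combines strategy stealing~\cite{HJ} with concentration of measure. Passing ensures that having the turn is never harmful, a condition that goes back to Milnor~\cite{Milnor}, and concentration of game values has been used for random games on graphs~\cite{GZ,ALMSZ}. The step that joins these is Lemma~\ref{lem.test}, which bounds the value of the game using polynomially many positions chosen without looking at the voters. Section~2 describes the game and works through geometric examples, Section~3 proves the general results, and Section~4 discusses what remains open.

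\section{Utility Ghost with passes and bipartisan redistricting}

A state consists of $n$ \textit{atoms} (voters or precincts), to be divided into $k\leq n$ districts. A \textit{map} is a function $[n]\to[k]$, and a \textbf{code} is any nonempty set $\mathcal M$ of maps, which are called \textit{admissible}. A \textit{position} is a partial map that extends to an admissible one. A \textit{move} $(x,d)$ assigns an unassigned atom $x$ to district $d$, and is legal if the result is a position. In Utility Ghost, parties $A$ and $B$ alternate legal moves until the map is complete. Both know how everyone votes.

In \textbf{Utility Ghost with passes}, a player may pass instead of moving, in which case the opponent must move. We call a turn \textit{free} if passing is allowed, that is, if it does not immediately follow a pass. The game lasts at most $2n$ turns.

An \textit{electorate} is a vector $\mu\in\mathbb R^n$, where $\mu(x)$ is the \textit{margin} of $A$ over $B$ in atom $x$. A district's margin is the sum over its atoms. When atoms are voters, $\mu\in\{\pm1\}^n$, and we call $\mu$ \textbf{balanced} if $\sum_x\mu(x)=0$. A party's \textbf{shortfall} in a map is the least total number of extra votes it would need to tie or win $\lceil k/2\rceil$ districts.

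For even $n$, independent fair signs are balanced with probability
\begin{equation}\label{eq.balanced}
2^{-n}\binom{n}{n/2}\geq\frac1{\sqrt{2n}}.
\end{equation}
Hence a property that fails with probability $o(n^{-1/2})$ for independent voters holds for almost every balanced electorate, meaning all but an $o(1)$ fraction. In the examples below, every labeling of the districts is admissible.

\subsection{Redistricting a square grid}

Place one voter in each cell of an $N\times N$ grid, where $12$ divides $N$, and require three contiguous districts of equal size. We first check that a party acting alone can do great harm here.

Group the rows into bands of height three. In each band, give district~1 an interval of $N/3$ columns, shifted from the center by $N/12$, alternately to the left and to the right. District~2 takes the cells on its left and district~3 those on its right. Across the lines between bands, district~1 meets each other district along $(1+o(1))n/18$ vertex-disjoint edges of the grid graph. Pair up the edges to district~2. For any pair, we may exchange the district-1 end of the first edge with the district-2 end of the second. Do likewise for district~3. Any set of these exchanges preserves sizes and contiguity, since a moved cell stays attached to the other end of its edge, and an unmoved cell stays attached to the middle row of its band.

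Let $A$ make exactly those exchanges that remove an $A$-voter from district~1 and insert a $B$-voter. By Hoeffding's inequality and~\eqref{eq.balanced}, for almost every balanced electorate, districts~2 and~3 end with margin $(1+o(1))n/72$. Thus $B$'s shortfall is linear in $n$. Theorem~\ref{thm.main} will show that in Utility Ghost with passes, $B$ can hold it to $3\sqrt{n\log n}$.

\subsection{Redistricting within county lines}

Now tile the grid by $3\times2$ counties, and require each district to be an L-shaped triple of voters inside one county.

\begin{proposition}\label{prop.counties}
If passes are forbidden, then for almost every balanced electorate, the second player can win at least $(9/16-o(1))k$ seats. The first player's shortfall is then at least $(1/48-o(1))n$.
\end{proposition}

\begin{proof}
With a suitable cyclic numbering of its cells, a county has exactly two admissible partitions, $123\,|\,456$ and $234\,|\,561$. Their seat counts differ, by one, exactly when voters $1$ and $4$ disagree and just one of the pairs $23$ and $56$ is split. For independent voters this has probability $1/4$. The partition that the second player prefers therefore gives her $9/8$ of the two seats on average.

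She always replies in the county just played, which is possible because six is even. When her opponent opens a county with $(x,d)$, she assigns to $d$ a voter who shares a district with $x$ in her preferred partition but not in the other. This fixes the partition. Hoeffding's inequality and~\eqref{eq.balanced} finish the proof.
\end{proof}

The same effect arises under actual law. Several states form senate districts from pairs of adjacent house districts~\cite{CDDGN}. If the atoms are house districts and passes are forbidden, then the second player obtains any admissible pairing she likes, by completing each district that her opponent opens.

\subsection{Redistricting a lakeshore and a convex state}

Passing does not protect against every electorate. Suppose $n=ks$ voters live around a lake, forming a cycle, and each district must consist of $s$ consecutive voters.

\begin{proposition}\label{prop.ring}
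Fix an even $k\geq4$ and $\epsilon\in(0,1)$. There is $c>0$ such that for every large $s$ divisible by $4$, some balanced electorate has the following properties:
\begin{itemize}
\item[(i)] A reflection of the cycle exchanges the two parties.
\item[(ii)] All but an $\epsilon$ fraction of the admissible maps give each party $k/2$ seats.
\item[(iii)] With or without passes, the party that starts can win $k-1$ seats, each by at least $cn$ votes.
\end{itemize}
\end{proposition}

\begin{proof}
Let voter $i\in\mathbb Z_n$ lie between borders $i$ and $i+1$. Up to labels, a map is determined by its \textit{offset}, the common residue modulo $s$ of the borders it uses. We claim that for any $i$, the first player can force the offset to be $i$ or $i+1$. He plays $(i,1)$. The districts containing voter $i$ under these two offsets meet only in $i$, and their union contains every admissible district containing $i$. Any reply is therefore consistent with a map having one of the two offsets. In that map, a neighbor of voter $i$ lies outside district~1. He assigns this neighbor accordingly, unless the reply already did so, and the offset is fixed.

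To build the electorate, put $\eta=\epsilon/8$ and define $g\colon\mathbb R/k\mathbb Z\to\mathbb R$ as follows. Let $g(x)=\cos\pi x$ when $x$ is at distance at least $\eta$ from $\mathbb Z\pm\frac14$, let
\[
g(j+\tfrac14)=g(-j-\tfrac14)=j\qquad(j=0,\ldots,k-1),
\]
and interpolate linearly elsewhere. Then $g$ is even and $\lambda$-Lipschitz for some $\lambda=\lambda(k,\epsilon)$. Put $G(i)=(s/\lambda)g(i/s)$ and $W(0)=G(0)$. For $0\leq i<n/2$, let $W(i+1)$ be whichever of $W(i)\pm1$ is closer to $G(i+1)$, and extend by $W(-i)=W(i)$. Induction gives $|W-G|\leq1$. Set $\mu(i)=W(i+1)-W(i)$. Then $\mu(-1-i)=-\mu(i)$, which proves~(i) and balance.

The district between borders $i$ and $i+s$ has margin within $2$ of
\[
\frac s\lambda\Big(g(i/s+1)-g(i/s)\Big).
\]
If the offset is at distance at least $\eta s$ from each of $s/4$, $s/2$ and $3s/4$, then the differences in parentheses equal $-2\cos(\pi i/s)$. They alternate in sign and are bounded away from zero. Only a $6\eta+O(1/s)$ fraction of offsets is excluded, which proves~(ii). At offset $s/4$, all but one of the differences equal $1$. Shifting the offset by one changes each margin by at most $2$, so when $A$ starts, it wins $k-1$ seats by at least $s/\lambda-4$ votes each. By~(i), so does $B$.
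\end{proof}

One might blame the thinness of the ring, but the same opening works for two districts in a convex state. Let $\rho$ be a positive probability density on a planar convex body $\Omega$. For each $n$, let the atoms be $n$ points of $\Omega$, no three collinear, whose empirical distribution converges weakly to $\rho$. Require the two districts to be separated by a line and to differ in size by at most two.

\begin{proposition}\label{prop.convex}
Let $\ell$ be any line that bisects $\rho$, and let $\epsilon>0$. For large $n$, with or without passes, the first player can force a partition that agrees with the cut along $\ell$ on all but $\epsilon n$ atoms.
\end{proposition}

\begin{proof}
Let $p$ be an endpoint of $\ell\cap\Omega$. Since $\rho>0$ and $\Omega$ has a supporting line at $p$, no other line through $p$ bisects $\rho$. By compactness and weak convergence, lines of admissible maps whose distance from $p$ tends to zero must converge to $\ell$ as $n\to\infty$. Hence there is $\delta>0$ such that, for large $n$, it suffices to force the separating line to pass within $\delta$ of $p$. Fix two closed discs in $\Omega$, within $\delta$ of $p$ and strictly on opposite sides of $\ell$.

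Choose atoms $x_n\to p$. By rotation, some line through $x_n$ and no other atom divides the remaining atoms as evenly as possible. Adding $x_n$ to either side gives an admissible map, and for large $n$, both maps separate the two discs. The first player plays $(x_n,1)$. Every other atom shares a district with $x_n$ in exactly one of the two maps, so any reply is consistent with one of them. Following that map, he assigns to district~2 an unassigned atom from one of the discs. The final line must cross the segment from this atom to $x_n$.
\end{proof}

\section{Theory}

We now allow any code whatsoever. Logarithms are natural, and a tied district counts as half a seat for each party.

\begin{theorem}[Main result]\label{thm.main}
Let $\mathcal M$ be any code on an even number $n$ of voters, and play Utility Ghost with passes. Each of the following holds, for both orders of play, for all but a $3/n$ fraction of the balanced electorates:
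\begin{itemize}
\item[(a)] Each party can force a map in which its shortfall is at most $3\sqrt{n\log n}$.
\item[(b)] Each party can force a map in which it wins at least $k/2-\frac32\sqrt{n\log n}$ seats.
\item[(c)] Suppose every admissible district has $s=n/k$ voters, and $A$ carries a district of margin $m$ with probability $F(m/s)$, for a fixed $\lambda$-Lipschitz function with $F(-x)=1-F(x)$. Then each party can force an expected seat share of at least $\frac12-3\lambda\sqrt{(\log n)/n}$.
\end{itemize}
\end{theorem}

Parts~(a) and~(c) are informative however large the districts are. Part~(b) is informative when they have $o(k/\log n)$ voters each. In the state of Proposition~\ref{prop.counties}, for example, it cuts the advantage from about $k/16$ seats to $O(\sqrt{k\log k})$.

We deduce the theorem from a statement about general zero-sum utilities. Let $u(M,\xi)$ be the amount that $B$ pays $A$ when the final map is $M$ and the voters are described by a vector $\xi\in\mathbb R^r$. Call $u$ \textbf{neutral} if $u(M,-\xi)=-u(M,\xi)$, so that exchanging the parties reverses the payment. Let $a(P,\xi)$ and $b(P,\xi)$ be the values of the game with passes from position $P$ when $A$, respectively $B$, has a free turn. We often suppress $\xi$.

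\begin{theorem}\label{thm.general}
Let $\mathcal M$ be any code, let $u$ be neutral and measurable, and suppose one of the following holds:
\begin{itemize}
\item[(i)] The vector $\xi$ consists of independent blocks $\xi_i$, each distributed like its negative. Changing block $i$ changes each $u(M,\xi)$ by at most $c_i$, and $\sigma^2=\frac14\sum_ic_i^2$.
\item[(ii)] The vector $\xi$ is standard Gaussian, and each $u(M,\cdot)$ is $\sigma$-Lipschitz in the Euclidean norm.
\end{itemize}
Then for every $t>0$,
\[
\mathbb P\big\{-t\leq b(\emptyset)\leq a(\emptyset)\leq t\big\}\geq1-2kn^2e^{-t^2/(2\sigma^2)}.
\]
\end{theorem}

Concentration alone says only that the value is close to its mean. That remains true without passes, where Proposition~\ref{prop.counties} shows that the mean can be far from zero. The next two lemmas use passing to locate the mean. Write $P\to Q$ if position $Q$ results from $P$ by one move, and for incomplete $P$ put
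\[
X(P)=\max_{P\to Q}b(Q),\qquad Y(P)=\min_{P\to Q}a(Q).
\]
These are the values when $A$, respectively $B$, is obliged to move. A player with a free turn decides who moves next, and so
\begin{equation}\label{eq.recursion}
a(P)=\max\{X(P),Y(P)\},\qquad b(P)=\min\{X(P),Y(P)\}.
\end{equation}
For a complete map, $a(M)=b(M)=u(M,\xi)$.

\begin{lemma}\label{lem.blind}
Under the hypotheses of Theorem~\ref{thm.general}, every position $P$ that is chosen without reference to $\xi$ satisfies
$\mathbb P\{b(P)>t\}\leq e^{-t^2/(2\sigma^2)}$.
\end{lemma}

\begin{proof}
First, $b(P,-\xi)=-a(P,\xi)$ for all $\xi$. For complete maps this is neutrality. If it holds for all successors of $P$, then $X(P,-\xi)=-Y(P,\xi)$ and $Y(P,-\xi)=-X(P,\xi)$, and~\eqref{eq.recursion} gives it for $P$. Also, \eqref{eq.recursion} shows that $b\leq a$. Since $\xi$ and $-\xi$ have the same distribution,
\[
2\,\mathbb E\,b(P,\xi)=\mathbb E\big[b(P,\xi)+b(P,-\xi)\big]=\mathbb E\big[b(P,\xi)-a(P,\xi)\big]\leq0.
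\]
Next, $b(P,\cdot)$ is built from the functions $u(M,\cdot)$ by finitely many maxima and minima. These operations preserve the bounds $c_i$ in case~(i) and the Lipschitz constant in case~(ii). McDiarmid's inequality and the Gaussian concentration inequality~\cite[Theorems~6.2 and~5.6]{BLM} state that any such function $f$ satisfies $\mathbb P\{f>\mathbb Ef+t\}\leq e^{-t^2/(2\sigma^2)}$.
\end{proof}

Thus, from any position fixed in advance, the player with the free turn is unlikely to lose by much. It remains to protect the other player. The opponent may pass many times while waiting for a good moment, and there are far too many positions for a union bound. The remedy is to answer passes by spelling out a map fixed in advance. The opponent gives up the free turn with her first actual move, and she has only polynomially many ways to make it.

\begin{lemma}\label{lem.test}
There is a set $\mathcal T$ of at most $kn^2$ positions, depending only on $\mathcal M$, such that for every $u$ and $\xi$,
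\[
a(\emptyset)\leq\max_{Q\in\mathcal T}b(Q).
\]
\end{lemma}

\begin{proof}
Fix an admissible map, and let $P_i$ be its restriction to the first $i$ atoms. Let $\mathcal T$ consist of all successors of $P_0,\ldots,P_{n-1}$. Each position has at most $kn$ successors, so $|\mathcal T|\leq kn^2$. Since $P_i\to P_{i+1}$, we have $Y(P_i)\leq a(P_{i+1})$, and~\eqref{eq.recursion} gives
\[
a(P_i)\leq\max\Big\{\max_{Q\in\mathcal T}b(Q),\ a(P_{i+1})\Big\}.
\]
Iterate from $i=0$ to $i=n-1$, and note that $a(P_n)=b(P_n)$ and $P_n\in\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.general}]
Lemmas~\ref{lem.blind} and~\ref{lem.test} give $\mathbb P\{a(\emptyset)>t\}\leq kn^2e^{-t^2/(2\sigma^2)}$. Since $b(\emptyset,\xi)=-a(\emptyset,-\xi)$, the event $b(\emptyset)<-t$ has the same probability. Finally, $b\leq a$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
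Let $\xi=\mu$ consist of independent fair signs. Suppose $u$ is neutral and changes by at most $c$ when one voter switches party. Apply Theorem~\ref{thm.general}(i) with $\sigma=c\sqrt n/2$ and $t=3\sigma\sqrt{\log n}$. By~\eqref{eq.balanced} and $k\leq n$, the fraction of balanced electorates for which either order of play has value outside $[-t,t]$ is at most
\[
\sqrt{2n}\cdot2n^3\cdot n^{-9/2}<3/n.
\]
For every other balanced electorate, $A$ can force $u\geq-t$ and $B$ can force $u\leq t$, where $t=\frac32c\sqrt{n\log n}$.

For~(a), take $u=\Delta_B-\Delta_A$, where $\Delta_A$ and $\Delta_B$ are the shortfalls. Each shortfall is a $1$-Lipschitz function of the district margins in the $\ell^1$ norm. At least one of them vanishes, because some party ties or wins $\lceil k/2\rceil$ districts. Hence $u=\Delta_B$ where $u\geq0$, and $u=-\Delta_A$ where $u\leq0$. By splitting a line segment at a zero of $u$, we see that $u$ is also $1$-Lipschitz, so we may take $c=2$. Moreover, $u\geq-t$ implies $\Delta_A\leq t$, and $u\leq t$ implies $\Delta_B\leq t$.

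For~(b), let $u$ be $A$'s number of seats minus $k/2$, and take $c=1$. For~(c), let $u$ be $A$'s expected seat share minus $1/2$, and take $c=2\lambda/n$.
\end{proof}

Real precinct returns are correlated. Case~(i) of Theorem~\ref{thm.general} permits arbitrary dependence within blocks, and case~(ii) permits any covariance. The latter gives an approximate form of majority rule under arbitrary geometry.

\begin{corollary}\label{cor.majority}
Let $k$ be odd and let $\mathcal M$ be any code with nonempty districts. Suppose atom $x$ will have margin $\theta+Z_x$, where $Z$ is a centered Gaussian vector that both parties observe before playing. Suppose the average of $Z$ over any admissible district has variance at most $\sigma^2$. Then with probability at least $1-\delta$, in the game with passes and whoever starts, each party can force a map in which it wins a majority of the seats under every swing $\theta$ in its favor with
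\[
|\theta|>\sigma\sqrt{2\log(2kn^2/\delta)}.
\]
\end{corollary}

\begin{proof}
Write $Z$ as a linear image of a standard Gaussian vector $\xi$. Each district average is a linear functional of $\xi$ of norm at most $\sigma$. The median of the $k$ district averages is therefore neutral and $\sigma$-Lipschitz, and Theorem~\ref{thm.general}(ii) applies.
\end{proof}

Over the class of all codes, even the logarithm in Theorem~\ref{thm.main}(a) is necessary.

\begin{proposition}\label{prop.sharp}
For every large $n$ divisible by $6$, there is a code with three equal districts such that, for almost every balanced electorate, $A$ can move first and force $B$'s shortfall to be at least $\frac1{24}\sqrt{n\log n}$.
\end{proposition}

\begin{proof}
Put $s=n/3$ and $t=\frac1{24}\sqrt{n\log n}$, and fix a balanced electorate. Take integers $h_1,h_2\in[t,2t]$ and put $h_3=-h_1-h_2$. By Stirling's formula, a uniformly random map with equal districts has $s/2+h_d$ voters for $A$ in each district $d$ with probability
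\[
\binom{n}{n/2}^{-1}\prod_{d=1}^3\binom{s}{s/2+h_d}
\geq\frac cn\exp\Big(-\frac2s\sum_dh_d^2\Big)
\geq\frac cn e^{-144t^2/n}=cn^{-5/4},
\]
where $c>0$ is absolute. For large $n$ there are at least $n$ choices of $(h_1,h_2)$. So districts~1 and~2 both have margin at least $2t$ with probability at least $cn^{-1/4}$. Among $m=\lfloor\sqrt n\rfloor$ independent random maps, one has this property with probability $1-o(1)$. By averaging, we may fix maps $M_1,\ldots,M_m$ such that, for almost every balanced electorate, one of them has the property.

Modify each $M_i$ by at most $m$ exchanges of voters, so that $i$ is the only member of $[m]$ in district~1. This changes each margin by at most $2m\leq t$. Let the code consist of the modified maps. The opening $(i,1)$ selects the $i$th map, so $A$ can select one in which it leads by at least $t$ in two districts.
\end{proof}

We turn to arbitrary electorates, where Propositions~\ref{prop.ring} and~\ref{prop.convex} show that the code must be restricted. Give each atom one of $T$ \textit{types}. The \textit{kind} of a move $(x,d)$ is the pair consisting of the type of $x$ and the district $d$. Let $y(P)\in\mathbb Z^{Tk}$ count the moves of each kind in $P$. A code is \textbf{linear}, with integer matrix $H$, if
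\[
\mathcal M=\{M:Hy(M)\leq h\}
\]
for some integer vector $h$. If types record population, demographics and location to a fixed precision, then linear codes can express population balance, minority thresholds in designated districts, and limits on distance or moment of inertia about prescribed centers. Atoms of the same type may vote differently.

\begin{theorem}\label{thm.linear}
For all $T$, $k$ and $H$, there is a constant $C$ such that the following holds for every $n$, every linear code with matrix $H$, and every $\mu\in[-1,1]^n$, with or without passes. If a party can force the vector of district margins into a set $S\subseteq\mathbb R^k$ under one order of play, then under the other order, it can force this vector to within $\ell^1$ distance $C$ of $S$.
\end{theorem}

In particular, suppose districts have at least $s$ atoms. Any number of seats that a party can win under one order, it can win under the other after a uniform swing of $C/s$ in its favor. Up to this horizontal shift, the entire votes--seats curve is independent of who starts. This gives one precise form of the insensitivity to turn order conjectured in~\cite{LA}.

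The proof uses an imagined second game, a device familiar from~\cite{BKR}, and a sensitivity bound for integer programs in the spirit of~\cite{CGST}. Call a kind \textit{dead} at a position if no legal move has that kind. A dead kind stays dead. If a kind is not dead, then it can be played with any unassigned atom of its type.

\begin{lemma}\label{lem.dead}
There is $\Gamma=\Gamma(T,k,H)$ such that for any positions $P$ and $P'$, if kind $e$ is dead at $P'$, then every completion of $P$ uses at most $\Gamma\|y(P)-y(P')\|_1$ further moves of kind $e$.
\end{lemma}

\begin{proof}
Describe a completion by a vector $z$ that lists the number of further moves of each kind, followed by the slack in each inequality. These vectors are exactly the nonnegative integer solutions of a system $Ey(P)+Kz=g$, which expresses the inequalities and the total number of atoms of each type. The integer matrices $E$ and $K$ depend only on $T$, $k$ and $H$.

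Every integer matrix has a finite Graver basis~\cite{Graver}. This is a set of integer kernel vectors such that every integer kernel vector $v$ is a sum of its members, with repetition allowed, each agreeing in sign with $v$ wherever it is nonzero. Let $\Gamma\geq1$ bound the absolute values of the entries in the Graver basis of $[E\ K]$.

Take solutions $z$ for $P$ and $z'$ for $P'$, and decompose $(y(P)-y(P'),z-z')$ in this way. At most $\|y(P)-y(P')\|_1$ summands have a nonzero first component. Let $(0,w)$ be the sum of the others. Then $z'+w$ lies coordinatewise between $z'$ and $z$, and $Kw=0$, so $z'+w$ describes a completion of $P'$. Since $e$ is dead, $(z'+w)_e=0$. Hence $z_e=(z-z'-w)_e\leq\Gamma\|y(P)-y(P')\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.linear}]
Say the party is $A$, and first suppose passes are forbidden. Alongside the real game, $A$ runs an imagined game with the other order of play, in which it follows its given strategy. The first real move is not copied, and is arbitrary if it belongs to $A$. For $1\leq j<n$, real move $j+1$ and imagined move $j$ belong to the same party, and together they form a \textit{step}. If that party is $A$, the imagined move is copied into the real game. If it is $B$, the real move is copied into the imagined game. The last imagined move is not copied.

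Arrange the atoms of each type in a cycle, in order of increasing margin. To copy $(x,d)$, play $(x',d)$, where $x'$ is the first atom at or after $x$ in its cycle that is unassigned in the receiving game. If the kind is dead in the receiving game, play any legal move instead, and call the step a \textit{failure}.

We first count failures. After $f$ failures, the two vectors $y$ differ by at most $1+2f$ in $\ell^1$. Suppose the next step is the first failure to copy a move of kind $e$. Just before that step, $e$ is dead in one game. By Lemma~\ref{lem.dead}, it is played at most $\Gamma(1+2f)$ more times in the other, and this bounds the total number of failures of kind $e$. Order the kinds by their first failures, and let $f_i$ count all failures of the first $i$ kinds. Then $f_i\leq f_{i-1}+\Gamma(1+2f_{i-1})$, and so the total number $f$ of failures satisfies
\[
1+2f\leq(1+2\Gamma)^{Tk}.
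\]
Call the first real move, the last imagined move and both moves of each failure \textit{unpaired}. There are $2+2f$ unpaired moves.

We next compare margins. Keep a token on each atom that is assigned in exactly one game, and say that the token belongs to that game. An unpaired move creates or removes one token. A successful step with $x'=x$ affects no token. If $x'\neq x$, then $x$ carries a token of the receiving game. Slide it forward to $x'$, and if $x'$ already carries a token, discard both. Thus at most $2+2f$ tokens are ever created. Every atom that a token has occupied or passed is assigned in its game, and the token always stops at the first atom that was unassigned there. It therefore never completes a circuit. Since $\mu$ has total variation at most $4$ around a cycle, the sum of $|\mu(x)-\mu(x')|$ over successful steps is at most $4(2+2f)$. Each unpaired move adds at most $1$ to the discrepancy. The two final margin vectors differ in $\ell^1$ by at most
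\[
5(2+2f)\leq10(1+2\Gamma)^{Tk}=:C.
\]

Now allow passes. If $A$ starts the real game, it imagines that $B$ opens with a pass, and the two games then coincide. Otherwise, the games begin at the same position, with a free turn for $B$ in the real game and for $A$ in the imagined one. If $B$ moves, treat this as the uncopied first move. Then $A$ has a free turn in both games, and we proceed as above, copying passes as passes. If $B$ passes, consult the strategy. If it moves, $A$ copies the move, and the games coincide from then on. If it passes, $A$ makes any legal real move and imagines that $B$ made it. This restores the initial situation with one more atom assigned, and we repeat.
\end{proof}

\section{Discussion}

The results above show how far the symmetry of Utility Ghost extends beyond the non-geometric setting. Once passes are allowed, the code may be arbitrary, provided the electorate is a typical balanced one. The electorate may be arbitrary, provided the code is linear. By Proposition~\ref{prop.ring}, the two cannot both be arbitrary, even when the only constraints are contiguity and equal population.

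There are several limitations. Theorem~\ref{thm.general} assumes a distribution that is unchanged by exchanging the parties, which excludes a systematic divide between cities and countryside. It also controls only neutral utilities, and so concerns the center of the votes--seats curve. Theorem~\ref{thm.linear} has neither restriction, but its constant can be very large, and it compares the two orders of play without saying that either outcome is proportional. Finally, the strategy behind Theorem~\ref{thm.main} is explicit only until the opponent's first move, after which it appeals to optimal play.

Two questions on the square grid with contiguous districts seem most pressing. Does Theorem~\ref{thm.main} hold there without passes? With passes, can its guarantee be achieved by an efficient strategy, given an oracle that tests whether a move is legal?

\end{document}
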